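# Lower bounds for the size of the Bartlett-corrected ellipticity test in a Gaussian spiked covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data with dimension $d$ greater than the sample size $n$, Bolivar-Cime and Perez-Abreu (2014) test the equality of $p$ dominant spikes by referring a Bartlett-corrected ellipticity statistic to a chi-square law. We determine how far this calibration can be improved by rescaling. Under the null hypothesis, as $d\to\infty$, the statistic converges to the corrected sphericity statistic of a $p\times p$ Wishart matrix. We prove that, for all $n\ge p\ge3$, the latter is distributed as its chi-square limit plus an independent, nonnegative and nonzero random variable. Hence for $p\ge3$ the size of the test exceeds its nominal level, whatever the level and the sample size. At a fixed level, the limiting excess has exact order $\min(1,p^3/n^2)$. No other deterministic multiplier brings the limiting Kolmogorov distance to the chi-square law below a constant times $p^2/n^2$, and this order is attained. The method also shows that Rao's $F$ approximation understates every p-value of Wilks' criterion when the dimension and the hypothesis degrees of freedom are both at least three.

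*Key words and phrases.* Spiked covariance model, HDLSS, sphericity test, Bartlett correction, stochastic order, infinite divisibility, Wilks' criterion.

## 1 Introduction

In Principal Component Analysis, the leading components can be interpreted one by one only if their population eigenvalues are distinct. It is therefore useful to test whether these eigenvalues are equal. For High-Dimensional, Low Sample Size (HDLSS) data the test has to be calibrated with few observations, so its behavior at a fixed sample size is of particular interest.

More precisely, let the columns of the $d\times n$ matrix $X$ be independent $N_d(0,\Sigma)$ vectors, where

$$\Sigma=O\operatorname{diag}(\tau_1,\dots,\tau_p,\sigma,\dots,\sigma)O^\top,\qquad \tau_1\ge\dots\ge\tau_p>\sigma>0,\tag{1.1}$$

$O$ is orthogonal and $p<n<d$. Bolivar-Cime and Perez-Abreu (2014) consider the hypothesis $H_0$ that, with $\sigma$ fixed, the ratios $\tau_i/d^\alpha$ have a common positive limit for some $\alpha>1$. They use the statistic $\widetilde V=\det T/(\operatorname{tr}T/p)^p$, where $T$ is the diagonal matrix of the $p$ largest eigenvalues of $n^{-1}XX^\top$. Their Proposition 4.1 shows that under $H_0$, with $n$ fixed and $d\to\infty$,

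$$\widetilde V\xrightarrow{w}V=\frac{\det W}{(\operatorname{tr}W/p)^p},\qquad W\sim\mathcal W(n,I_p).\tag{1.2}$$

This is the sphericity criterion of Mauchly (1940). Throughout we write

$$Y=-\log V,\qquad r=2\theta=\frac{(p+2)(p-1)}2,\qquad \mu=n-\frac{2p^2+p+2}{6p},$$

and $u_\beta$ is the upper $\beta$ point of the $\chi^2_r$ law. The number $\mu$, denoted by $n\rho$ in that paper, is the Bartlett multiplier.

Two tests are proposed there. The first uses the quantiles of $V$. The second, which is easier to apply, rejects when $-\mu\log\widetilde V>u_\beta$. Its limiting probability of Type I error is

$$\varrho_{n,p}(\beta)=P(\mu Y>u_\beta).$$

In their simulations the two tests have the same rejection frequencies for $p=2$, while for $p=4$ the second never rejects less often than the first. This observation is our starting point.

Earlier work on $\varrho_{n,p}$ is mostly asymptotic or numerical. The expansion of Box (1949) has a term of order $n^{-2}$ which is positive for $p\ge3$; see Muirhead (1982, Theorem 8.3.7). It gives $\varrho_{n,p}(\beta)>\beta$ for fixed $p$ and $\beta$ and all sufficiently large $n$. Exact distributions and tables are in Consul (1967) and Nagarsenker and Pillai (1973), and near-exact approximations are in Marques and Coelho (2008). For growing $p$, Jiang and Yang (2013) prove a central limit theorem for $Y$, and He et al. (2021) show that the corrected chi-square approximation is asymptotically valid if and only if $p=o(n^{2/3})$. Sato and Nakagawa (2026) give computable upper bounds for the error of Edgeworth expansions. We know of no earlier result that gives the sign of the error, or a matching lower bound, for all $n$ and $p$.

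We prove the following for all $n\ge p\ge3$.

1. At every level, $\varrho_{n,p}(\beta)>\beta$, and the excess decreases strictly with $n$.
2. If $\mu$ is replaced by a number $m>0$, the limiting error is at most $\beta$ for all $\beta$ if and only if $m\le n-p+1$.
3. For fixed $\beta$, the excess $\varrho_{n,p}(\beta)-\beta$ has exact order $\min(1,p^3/n^2)$. This is a finite-sample form of the transition of He et al. (2021).
4. The smallest Kolmogorov distance between $mY$ and $\chi^2_r$, over all $m>0$, has exact order $p^2/n^2$.

The closest ideas come from the study of sums of independent gamma variables. Bock et al. (1987) compare such sums with a single gamma variable, and Yu (2009) obtains sharp comparisons from the relative log-concavity order of Whitt (1985). We use the same sign-change argument in Section 2.2. Those results do not apply directly, because $Y$ is not a gamma convolution (Remark 2.1). We instead prove that the Lévy density of $Y$ is log-convex relative to that of a gamma law. We transfer this property to the density of $Y$ by a standard change of measure for Poisson processes; see Kingman (1993) and Pitman (2003).

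Section 2 contains the exact comparisons, and Section 3 the two-sided error bounds. Section 4 applies them to the model (1.1) and treats Wilks' criterion. Section 5 discusses the published simulations.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $f_r$ for the $\chi^2_r$ density and put $m_*=n-p+1$. Note that $p^2/2\le r\le p^2$.

## 2 Distribution of the ellipticity statistic

In this section and the next, $n\ge p\ge3$. We begin with the Bartlett multiplier and then allow an arbitrary one.

### 2.1 The Bartlett multiplier

**Theorem 2.1.** *Let $n\ge p\ge3$. Then the following hold.*

(i) *$\mu Y$ has the law of $\chi^2_r+\Xi$, where $\Xi$ is a nonnegative compound Poisson variable independent of $\chi^2_r$. Moreover, $P(\Xi=0)=e^{-A}$ for some $A=A_{n,p}\in(0,\infty)$.*

(ii) *The density of $\mu Y$ is*

$$f_r(x)\exp\{H(x/\mu)-A\},\qquad x>0.\tag{2.1}$$

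*The function $H$ depends on $p$ but not on $n$. It satisfies $H(0)=H'(0)=0$, $H''>0$ and $H'<(\mu-m_*)/2$.*

(iii) *$\varrho_{n,p}(\beta)>\varrho_{n+1,p}(\beta)>\beta$ for every $\beta\in(0,1)$.*

The proof rests on the following description of the Lévy measure of $Y$. Let

$$\nu(du)=\theta e^{-\mu u/2}\,\frac{du}{u},\qquad u>0,$$

which is the Lévy measure of $\chi^2_r/\mu$.

**Proposition 2.1.** *There is a smooth function $\Phi$ on $[0,\infty)$, depending only on $p$, such that*

$$Ee^{-sY}=\exp\left\{-\int_0^\infty(1-e^{-su})\,e^{\Phi(u)}\,\nu(du)\right\},\qquad s\ge0.\tag{2.2}$$

*It satisfies $\Phi(0)=\Phi'(0)=0$ and*

$$0<\Phi''\le Cp^2,\qquad \Phi'<\frac{\mu-m_*}2\le\frac p2,\qquad \Phi''\ge cp^2\ \text{ on }[0,1/p].\tag{2.3}$$

**Proof.** The moments of $V$ are (Muirhead, 1982, Section 8.3)

$$EV^s=p^{ps}\frac{\Gamma(np/2)}{\Gamma(np/2+ps)}\prod_{j=0}^{p-1}\frac{\Gamma((n-j)/2+s)}{\Gamma((n-j)/2)},\qquad s>-m_*/2.$$

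By Gauss' multiplication formula this becomes

$$Ee^{-sY}=\prod_{j=1}^{p-1}\frac{\Gamma((n-j)/2+s)}{\Gamma((n-j)/2)}\ \prod_{j=1}^{p-1}\frac{\Gamma(n/2+j/p)}{\Gamma(n/2+j/p+s)}.\tag{2.4}$$

For $a,b>0$ and $s\ge0$, Malmstén's formula for $\log\Gamma$ gives

$$\log\frac{\Gamma(a+s)\Gamma(a+b)}{\Gamma(a)\Gamma(a+b+s)}=-\int_0^\infty(1-e^{-su})\,e^{-au}\frac{1-e^{-bu}}{1-e^{-u}}\,\frac{du}u.\tag{2.5}$$

We pair factor $j$ of the first product in (2.4) with factor $p-j$ of the second. The Lévy density of $Y$ is then $e^{-nu/2}k(u)/u$, where $k=\sum_{j=1}^{p-1}k_j$ and

$$k_j(u)=e^{\gamma_ju}\,\frac{\sinh(b_ju/2)}{\sinh(u/2)},\qquad b_j=1+\frac{j(p-2)}{2p},\qquad \gamma_j=\frac{j(p+2)}{4p}.$$

The reason for this pairing is that it makes every $b_j$ larger than one. In fact $1+j/6\le b_j\le p/2$.

Summing over $j$, we find

$$k(0)=\sum_jb_j=\theta,\qquad \frac{k'(0)}{k(0)}=\frac1\theta\sum_jb_j\gamma_j=\frac{2p^2+p+2}{12p}=\frac{n-\mu}2.$$

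Thus (2.2) holds with

$$\Phi(u)=\log\frac{k(u)}\theta-\frac{n-\mu}2\,u.$$

This function does not depend on $n$, and $\Phi(0)=\Phi'(0)=0$.

To prove (2.3), let $M(x)=1-x^2/\sinh^2x$. We have $M'>0$ on $(0,\infty)$, and $M(x)=x^2/3+O(x^4)$ at zero. Hence $M(x)\le Cx^2$ for all $x$, and $M'(x)\ge cx$ on $[0,1/4]$. Differentiation gives

$$(\log k_j)''(u)=\frac{M(b_ju/2)-M(u/2)}{u^2},$$

so $0<(\log k_j)''\le Cp^2$. Consequently $(\log k_j)'$ increases from $\gamma_j>0$ to its limit $j/2$.

With the weights $w_j=k_j/k$, we have

$$\Phi'=\sum_jw_j(\log k_j)'-\frac{n-\mu}2,\qquad \Phi''=\sum_jw_j(\log k_j)''+\operatorname{Var}_w\{(\log k_j)'\}.$$

Since $0<(\log k_j)'<(p-1)/2$, the first two assertions of (2.3) follow.

Finally, let $u\le1/p$. Then $b_ju/2\le1/4$, so $(\log k_j)''(u)\ge c(b_j^2-1)$. Also $b_j\le k_j(u)\le e^{1/2}b_j$, so $w_j\ge e^{-1/2}b_j/\theta$. Therefore

$$\Phi''(u)\ge\frac c\theta\sum_jb_j(b_j^2-1)\ge\frac c\theta\sum_{j=1}^{p-1}(j/6)^3\ge cp^2.\qquad\square$$

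**Proof of Theorem 2.1.** (i) By Proposition 2.1, $\Phi(u)>0$ for $u>0$. Using $e^\Phi-1\le\Phi e^\Phi$ and (2.3), we get

$$0<(e^{\Phi(u)}-1)\,e^{-\mu u/2}\le Cp^2u^2e^{-m_*u/2}.\tag{2.6}$$

Hence $(e^\Phi-1)\nu$ is a positive measure with finite total mass

$$A=\int_0^\infty(e^\Phi-1)\,d\nu>0.\tag{2.7}$$

Splitting the Lévy measure in (2.2) as $\nu+(e^\Phi-1)\nu$ proves (i).

(ii) Let $(U_i)$ be the points of a Poisson process with intensity $\nu$, in decreasing order. Put $G=\sum_iU_i$ and $P_i=U_i/G$. Then $G$ has the law of $\chi^2_r/\mu$. The sequence $(P_i)$ is independent of $G$ and has the Poisson–Dirichlet law with parameter $\theta$, which does not involve $\mu$ (Kingman, 1993, Chapter 9). Define

$$h(y)=E\exp\sum_i\Phi(yP_i),\qquad H=\log h.$$

By Campbell's formula and (2.2),

$$E\big[e^{-sG}h(G)\big]=E\exp\sum_i\{\Phi(U_i)-sU_i\}=\exp\int(e^{\Phi(u)-su}-1)\,\nu(du)=e^A\,Ee^{-sY}.$$

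Uniqueness of Laplace transforms gives (2.1).

Since $\Phi'$ and $\Phi''$ are bounded and $\sum_iP_i=1$, we may differentiate $h$ twice under the expectation. Let $E_y$ denote expectation after reweighting by $\exp\{\sum_i\Phi(yP_i)\}/h(y)$. Then

$$\begin{aligned}H'(y)&=E_y\sum_iP_i\Phi'(yP_i),\\ H''(y)&=E_y\sum_iP_i^2\Phi''(yP_i)+\operatorname{Var}_y\Big\{\sum_iP_i\Phi'(yP_i)\Big\}.\end{aligned}\tag{2.8}$$

The stated properties of $H$ now follow from those of $\Phi$.

(iii) Part (i) gives $\varrho_{n,p}(\beta)>\beta$. Replacing $n$ by $n+1$ replaces $\mu$ by $\mu+1$ and leaves $H$ unchanged. Up to an additive constant, the logarithm of the ratio of the two densities is $H(x/\mu)-H(x/(\mu+1))$. This is strictly increasing in $x$, because $H'$ is positive and increasing. The densities therefore cross exactly once, and the upper tail probabilities are strictly ordered. $\square$

**Remark 2.1.** If $Y$ were a sum of independent gamma variables, $e^{-nu/2}k(u)$ would be completely monotone. In its expansion in decaying exponentials, however, the term $e^{-(n/2+1/p)u}$ has coefficient $-1$ when $p\ge3$.

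**Remark 2.2.** For $p=2$ we have $b_1=1$ and $\Phi\equiv0$. This recovers the classical fact that $(n-1)Y$ is exactly $\chi^2_2$. For $p\ge3$, the density ratio in (2.1) increases to infinity. Hence the relative error $\varrho_{n,p}(\beta)/\beta$ increases to infinity as $\beta$ decreases to zero.

### 2.2 Arbitrary multipliers

Let $y_\beta$ be the upper $\beta$ point of $Y$ and put $m(\beta)=u_\beta/y_\beta$. Then $P(mY>u_\beta)$ is greater than, equal to or less than $\beta$ according as $m$ is greater than, equal to or less than $m(\beta)$.

**Theorem 2.2.** *Let $n\ge p\ge3$ and*

$$m^*=2\left[\prod_{j=1}^{p-1}\frac{\Gamma(n/2+j/p)}{\Gamma((n-j)/2)}\right]^{2/r}.$$

*Then $m^*=\mu e^{-A/\theta}$ and $m_*<m^*<\mu$. The function $m(\beta)$ is an increasing bijection from $(0,1)$ onto $(m_*,m^*)$.*

*In particular, $P(mY>u_\beta)\le\beta$ for all $\beta$ if and only if $m\le m_*$, and $P(mY>u_\beta)>\beta$ for all $\beta$ if and only if $m\ge m^*$.*

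**Proof.** As $s\to\infty$, formula (2.4) gives $Ee^{-sY}\sim(m^*/2s)^\theta$, while Theorem 2.1(i) gives $Ee^{-sY}\sim(\mu/2s)^\theta e^{-A}$. Hence $m^*=\mu e^{-A/\theta}<\mu$.

By (2.1), the logarithm of the ratio of the density of $Y$ to that of $\chi^2_r/m$ is

$$\ell_m(y)=\theta\log\frac{m^*}m+H(y)-\frac{\mu-m}2\,y.\tag{2.9}$$

This function is strictly convex. It takes both signs, since both densities integrate to one. Put

$$D_m(y)=P(Y\le y)-P(\chi^2_r/m\le y).$$

Then $D_m$ vanishes at $0$ and at $\infty$, and $D_m'$ has the sign of $\ell_m$. There are three cases.

- If $m\ge m^*$, then $\ell_m(0)\le0$. The signs of $\ell_m$ are $-,+$, so $D_m<0$ on $(0,\infty)$.
- If $m\le m_*$, then $\ell_m'<0$ by Theorem 2.1(ii). The signs are $+,-$, so $D_m>0$ on $(0,\infty)$. This also shows that $m_*<m^*$.
- If $m_*<m<m^*$, then $\ell_m(0)>0$. The signs $+,-$ would make $Y$ stochastically smaller than $\chi^2_r/m$. This is impossible: as $s\uparrow m_*/2$, $Ee^{sY}$ tends to infinity by (2.4), while $Ee^{s\chi^2_r/m}$ stays bounded. So the signs are $+,-,+$. Thus $D_m$ has exactly one zero in $(0,\infty)$, and it is negative to the right of that zero.

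Now $m(\beta)=m$ if and only if $D_m(y_\beta)=0$. The continuous function $m(\beta)$ is therefore a bijection onto $(m_*,m^*)$. In the third case, $D_m(y_\beta)<0$ for small $\beta$, which means $m(\beta)<m$. Hence the bijection is increasing. $\square$

**Remark 2.3.** By (2.9), the likelihood ratio of $mY$ to $\chi^2_r$ is increasing if and only if $m\ge\mu$. The Bartlett multiplier, usually defined by cancelling a term in an expansion, thus has an exact characterization at every sample size.

## 3 Order of the approximation error

For $m>0$, let

$$\Delta(m)=\sup_x\big|P(mY\le x)-P(\chi^2_r\le x)\big|=\sup_\beta\big|P(mY>u_\beta)-\beta\big|.$$

We shall use the following bounds, valid for $r\ge5$:

$$\sup f_r\le\frac C{\sqrt r},\qquad f_r\ge\frac c{\sqrt r}\ \text{ on }[r,r+\sqrt r],\qquad \sup|f_r'|\le\frac Cr.\tag{3.1}$$

The first two follow from Stirling's formula. For the third, Fourier inversion gives

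$$\sup|f_r'|\le\frac1\pi\int_0^\infty t(1+4t^2)^{-r/4}\,dt=\frac1{2\pi(r-4)}.$$

### 3.1 The error of the Bartlett correction

**Theorem 3.1.** *For every $\beta\in(0,1)$ there is $c_\beta>0$ such that, for all $n\ge p\ge3$,*

$$c_\beta\min\Big(1,\frac{p^3}{n^2}\Big)\le\varrho_{n,p}(\beta)-\beta\le\Delta(\mu)\le C\min\Big(1,\frac{p^3}{n^2}\Big).$$

**Proof.** On $[0,1/n]$ we have $\Phi(u)\ge cp^2u^2$ by (2.3), and $e^{-\mu u/2}\ge e^{-1/2}$. So (2.7) gives $A/\theta\ge cp^2/n^2$. By Theorem 2.2, $m^*Y$ is stochastically larger than $\chi^2_r$, and hence

$$\varrho_{n,p}(\beta)\ge P\big(e^{A/\theta}\chi^2_r>u_\beta\big).\tag{3.2}$$

The density of $\sqrt r\log(\chi^2_r/r)$ is continuous and positive. As $r\to\infty$, it converges locally uniformly to the $N(0,2)$ density. It is therefore bounded below, by some $c'_\beta>0$ independent of $r$, on the unit interval that ends at its upper $\beta$ point. The right side of (3.2) is then at least $\beta+c_\beta'\min(1,\sqrt r\,A/\theta)$. This proves the lower bound.

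The upper bound is trivial if $n<2p$, since then $p^3/n^2>3/4$. If $n\ge2p$, then $m_*\ge n/2$, and (2.6) gives

$$E\Xi=\mu\int u\,(e^\Phi-1)\,d\nu\le\frac{Cp^4}{n^2},\qquad \operatorname{Var}\Xi=\mu^2\int u^2(e^\Phi-1)\,d\nu\le\frac{Cp^4}{n^2}.\tag{3.3}$$

By Theorem 2.1(i) and (3.1), $\Delta(\mu)\le(\sup f_r)\,E\Xi\le Cp^3/n^2$. $\square$

### 3.2 A lower bound for every multiplier

The next result shows that a better multiplier can gain a factor of order $p$ over the rate $p^3/n^2$, and no more. The optimal order is attained by matching the mean exactly, as originally suggested by Bartlett (1937). The corresponding multiplier is

$$m_1=\frac r{EY},\qquad EY=\sum_{j=1}^{p-1}\Big\{\psi\Big(\frac n2+\frac jp\Big)-\psi\Big(\frac{n-j}2\Big)\Big\},$$

where $\psi$ is the digamma function.

**Theorem 3.2.** *For all $n\ge p\ge3$,*

$$c\,\frac{p^2}{n^2}\le\inf_{m>0}\Delta(m)\le\Delta(m_1)\le C\,\frac{p^2}{n^2}.$$

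Changing the multiplier adds only an affine function to (2.9), so it cannot remove the curvature of $H$. We first bound this curvature from below.

**Proposition 3.1.** *For all $p\ge3$ and $y>0$, we have $H''(y)\ge c\min(1,p^2/y^2)$.*

**Proof.** Choose one term of the sequence $(P_i)$ with probability equal to its size. The chosen term has density $\theta(1-t)^{\theta-1}$ on $(0,1)$. The remaining terms, after renormalization, form an independent Poisson–Dirichlet sequence with the same parameter (Kingman, 1993, Chapter 9). Dropping the variance in (2.8), we obtain

$$H''(y)\ge\theta\int_0^1t\,\Phi''(yt)\,(1-t)^{\theta-1}e^{\Phi(yt)}\,\frac{h(y(1-t))}{h(y)}\,dt.$$

Restrict the integral to $t\le t_0=\min\{1/\theta,1/(py)\}$. In this range $\Phi''(yt)\ge cp^2$, $(1-t)^{\theta-1}\ge e^{-1}$ and $e^{\Phi(yt)}\ge1$. The last ratio is at least $e^{-1/2}$, because $H'\le p/2$. Hence

$$H''(y)\ge c\,\theta p^2t_0^2=c\min(p^2/\theta,\ \theta/y^2).$$

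Since $p^2/4\le\theta\le p^2/2$, the result follows. $\square$

**Proof of Theorem 3.2.** If $m\ge\mu$, then $P(mY\le x)\le P(\mu Y\le x)\le P(\chi^2_r\le x)$. So $\Delta(m)\ge\Delta(\mu)$, and the lower bound follows from Theorem 3.1 with $\beta=1/2$.

Let $m<\mu$. The density of $mY$ is $f_re^g$, where $g(x)=\ell_m(x/m)$. For $x\le2r\le2p^2$, Proposition 3.1 gives

$$g''(x)=m^{-2}H''(x/m)\ge c\min(m^{-2},p^2x^{-2})\ge c/n^2,$$

where we used $m\le n$ and $p\le n$. Put $w=\sqrt r/3$. For each $x\in[r,r+w]$,

$$g(x)-2g(x+w)+g(x+2w)\ge cp^2/n^2.$$

So $|g|\ge cp^2/n^2$ at one of these three points. This inequality therefore holds on a subset of $[r,r+\sqrt r]$ of Lebesgue measure at least $w$. Using (3.1) and $|e^g-1|\ge\frac12\min(1,|g|)$, we get

$$\int f_r\,|e^g-1|\ge cp^2/n^2.$$

By convexity, $I=\{g<0\}$ is an interval. The last integral equals $2\{P(\chi^2_r\in I)-P(mY\in I)\}$, which is at most $4\Delta(m)$. This proves the lower bound.

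For the upper bound we may assume $n\ge2p$. Put $\varepsilon=E\Xi/r$, so that $\varepsilon\le Cp^2/n^2$ by (3.3), and $m_1=\mu/(1+\varepsilon)$. Then $\Delta(m_1)$ is the Kolmogorov distance between $\chi^2_r+\Xi$ and $(1+\varepsilon)\chi^2_r$.

The Lévy density of $(1+\varepsilon)\chi^2_r$ exceeds that of $\chi^2_r$. So this variable has the law of $\chi^2_r+\Xi'$ with independent summands, where

$$E\Xi'=E\Xi,\qquad \operatorname{Var}\Xi'=2r\varepsilon(2+\varepsilon)\le Cp^4/n^2.$$

Let $F_r$ be the distribution function of $\chi^2_r$. Expand $F_r(x-\Xi)$ and $F_r(x-\Xi')$ about $x-E\Xi$ and take expectations. By (3.1) and (3.3),

$$\Delta(m_1)\le\tfrac12\sup|f_r'|\,(\operatorname{Var}\Xi+\operatorname{Var}\Xi')\le Cp^2/n^2.\qquad\square$$

## 4 Consequences for Gaussian inference

### 4.1 The test for the $p$ largest population eigenvalues

We return to the spiked model. Let $k_\beta$ be the lower $\beta$ point of $V$.

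**Corollary 4.1.** *Consider Gaussian data with covariance (1.1), where $3\le p<n<d$, and let $\beta\in(0,1)$.*

(i) *Every sample with $\widetilde V\le k_\beta$ also satisfies $-\mu\log\widetilde V>u_\beta$.*

(ii) *Under $H_0$, with $n$ fixed,*

$$\lim_{d\to\infty}P(-\mu\log\widetilde V>u_\beta)=\varrho_{n,p}(\beta)\ge\beta+c_\beta\min(1,p^3/n^2).$$

(iii) *For each fixed $d$, the supremum of $P(-\mu\log\widetilde V>u_\beta)$ over $\tau_1=\dots=\tau_p>\sigma>0$ is at least $\varrho_{n,p}(\beta)$.*

(iv) *If $\mu$ is replaced by any $m=m_{n,p}>0$, there is a level at which the limiting rejection probability under $H_0$ differs from the nominal one by at least $cp^2/n^2$.*

**Proof.** Part (i) is the inequality $\mu y_\beta>u_\beta$. Parts (ii) and (iv) follow from (1.2), the continuity of the law of $V$, and Theorems 3.1 and 3.2.

For (iii), let $\tau$ be the common value of the spikes. There are independent standard Gaussian row vectors $Z_i\in\mathbb R^n$ such that

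$$\tau^{-1}X^\top X=\sum_{i\le p}Z_i^\top Z_i+\frac\sigma\tau\sum_{i>p}Z_i^\top Z_i.$$

As $\sigma/\tau\to0$, the $p$ largest eigenvalues converge to those of a $\mathcal W(n,I_p)$ matrix. So $\widetilde V\xrightarrow{w}V$. $\square$

Thus, for $p\ge3$, the chi-square test has size greater than $\beta$ in every dimension. This statement concerns the supremum over the null hypothesis. It does not assert that the rejection probability exceeds $\beta$ at each value of $\sigma/\tau$.

### 4.2 Wilks' criterion and Rao's approximation

The comparison of Lévy densities also applies to multivariate analysis of variance. Let $W_1\sim\mathcal W(n,I_p)$ and $W_2\sim\mathcal W(q,I_p)$ be independent, with $n\ge p$, and let $\Lambda=\det W_1/\det(W_1+W_2)$. Put

$$\mu_0=n-\frac{p-q+1}2,\qquad s^2=\frac{p^2q^2-4}{p^2+q^2-5},\qquad a=\mu_0s-\frac{pq}2+1,$$

with $s>0$. Bartlett's approximation treats $-\mu_0\log\Lambda$ as $\chi^2_{pq}$. The $F$ approximation of Rao (1951) treats $\Lambda^{1/s}$ as a variable $B$ with the $\mathrm{Beta}(a/2,pq/2)$ law, and it is exact when $\min(p,q)\le2$; see Anderson (2003, Chapter 8). In all remaining cases its error has a fixed sign.

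**Theorem 4.1.** *Let $p,q\ge3$ and $n\ge p$. Then $a>0$ and, for every $y>0$,*

$$P(\chi^2_{pq}>\mu_0y)<P(-s\log B>y)<P(-\log\Lambda>y).$$

*That is, Bartlett's p-value is smaller than Rao's, and Rao's is smaller than the exact one.*

When $p$ or $q$ is even, $-\log\Lambda$ is a sum of independent exponential variables. In that case the comparison between the two outer terms also follows from Yu (2009).

**Proof.** The variable $\Lambda$ is a product of independent $\mathrm{Beta}((n-j)/2,q/2)$ variables, $j=0,\dots,p-1$ (Anderson, 2003, Section 8.4). Put $v=u/4$. By (2.5), the Lévy density of $-\log\Lambda$ is $e^{-\mu_0u/2}K(v)/u$. If $a>0$, that of $-s\log B$ is $e^{-\mu_0u/2}K_0(v)/u$. Here

$$K(v)=\frac{\sinh pv\,\sinh qv}{\sinh v\,\sinh2v},\qquad K_0(v)=\frac{\sinh(pqv/s)}{\sinh(2v/s)}.$$

The corresponding function for $\chi^2_{pq}/\mu_0$ is the constant $pq/2$. Since $pq>2$, we have $K_0(v)>pq/2$ for $v>0$.

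We claim that $K(v)>K_0(v)$ for $v>0$. This is the inequality

$$\prod_{i=1}^3\sinh(x_iv)>\prod_{i=1}^3\sinh(z_iv),\qquad x=(p,q,2/s),\quad z=(1,2,pq/s).\tag{4.1}$$

The triples $x$ and $z$ have the same product. By the definition of $s$, they also have the same sum of squares. Therefore

$$\prod_i(1+x_i^2t)-\prod_i(1+z_i^2t)=Dt^2$$

for some constant $D$. Taking $t=-1$ gives $D=(p^2-1)(q^2-1)(1-4/s^2)$. This is positive, because

$$s^2-4=\frac{(p^2-4)(q^2-4)}{p^2+q^2-5}>0.$$

Euler's product $\sinh x=x\prod_{l\ge1}(1+x^2/(\pi l)^2)$ now gives (4.1), factor by factor.

As $u\to\infty$, $e^{-\mu_0u/2}K(v)$ tends to zero, whereas $e^{-\mu_0u/2}K_0(v)\sim e^{-au/(2s)}$. Hence (4.1) forces $a>0$.

The three Lévy densities are thus strictly ordered. Each of the three laws after the first is obtained from the preceding one by adding an independent, nonnegative and nonzero variable. All three have positive densities on $(0,\infty)$, so the tail inequalities are strict. $\square$

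## 5 Comparison with the published simulations

Table 1 of Bolivar-Cime and Perez-Abreu (2014) reports the rejection frequencies $\widehat\varrho_1$ of the test based on $k_\beta$ and $\widehat\varrho_2$ of the chi-square test, at $\beta=0.05$.

Their equality for $p=2$ is explained by Remark 2.2. For $p=4$, Corollary 4.1(i) shows that $\widehat\varrho_2\ge\widehat\varrho_1$ must hold in every simulation, since the rejection regions are nested. The reported differences lie between $0.0004$ and $0.0008$ for $n=25$, between $0.0001$ and $0.0002$ for $n=50$, and are at most $0.0001$ for $n=100$. This is consistent with the order $n^{-2}$ in Theorem 3.1.

The excess is therefore small in the settings simulated there. By Theorem 3.1 it stays bounded away from zero when the number of spikes is of order $n^{2/3}$. By Theorem 3.2, the multiplier $m_1$ makes the limiting error tend to zero at all levels whenever $p=o(n)$, and no multiplier does so uniformly in the level outside that range.
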